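# How value, consumption and investment can depend on ambiguity aversion in a stochastic environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garces and Shen (2024) study a power utility investor with risk aversion $\gamma$ and a separate ambiguity aversion $\eta_i$ for each Brownian motion. For deterministic coefficients and no short-selling, they show that value and consumption are monotone in each $\eta_i$. We determine how far this can be improved for bounded random coefficients in a Brownian filtration, under any fixed closed convex investment constraint.

Monotonicity always survives. If $\gamma>1$, the log certainty equivalent is also concave in the variables $1/(\gamma+\eta_i-1)$. If $\gamma+\eta_i<1$ for all $i$, it is convex in them. In both cases every continuous monotone function with that curvature can be approximated, after rescaling, on a compact box of parameters. If $\gamma<1$ and one fixed $\eta_i$ stays above $1-\gamma$, monotonicity is the only restriction: every continuous nonincreasing function on the box can be approximated, without rescaling. Finally, finitely many investors with all $\gamma+\eta_i\ne1$ can be made to follow any prescribed bounded feasible investment strategies, approximately in mean square, until any date before the horizon.

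The examples alter only the interest rate, on an arbitrarily short interval. The rate is bounded in each example, but not uniformly across examples.

## 1 Introduction

A portfolio model yields predictions mainly through its comparative statics. In the constant-coefficient model of Merton (1969), these can be read from closed formulas. This remains so when the investor distrusts her model in the sense of Anderson, Hansen and Sargent (2003), with the homothetic penalty of Maenhout (2004). Uppal and Wang (2003) let the distrust vary across sources of risk.

With random coefficients and constraints, closed formulas give way to backward stochastic differential equations (BSDEs); see Schroder and Skiadas (2003), Hu, Imkeller and Müller (2005), and Cheridito and Hu (2011). It is then unclear which predictions come from the preferences and which from the chosen market.

Garces and Shen (2024) combine source-specific ambiguity, constraints and random coefficients, but their comparative statics assume deterministic coefficients and no short-selling. Their Proposition 4.1 states that the value decreases in each $\eta_i$, and that consumption decreases if $\gamma>1$ and increases if $\gamma<1$. They also observe that risky positions shrink as ambiguity aversion grows. They leave the effect of stochastic parameters for future work.

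We ask which functions of $\eta=(\eta_1,\dots,\eta_n)$ can occur in some market. Let $u$ be the log certainty equivalent per unit of wealth, and let $\kappa_i=1/(\gamma+\eta_i-1)$. On a finite set or compact box of parameters, the answer is as follows.

| Case | Parameters | True in every market | Converse |
|---|---|---|---|
| I | $\gamma>1$ | $u$ is monotone, and concave in $\kappa$ | every continuous such function is a limit of rescaled $u$'s |
| II | $\gamma+\eta_i<1$ for all $i$ | $u$ is monotone, and convex in $\kappa$ | every continuous such function is a limit of rescaled $u$'s |
| III | $\gamma<1<\gamma+\eta_{i_0}$ for a fixed $i_0$ | $u$ is monotone | every continuous such function is a limit of $u$'s |

Thus the value and consumption statements of Proposition 4.1 can be strengthened in Cases I and II, and cannot be strengthened in Case III. The statement about risky positions has no stochastic counterpart. The two calibrations of Garces and Shen, $\gamma=4$ and $\gamma=0.9$, fall in Cases I and III respectively.

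Several earlier works are close to ours.

- Monotonicity is the easy part. Flynn, Schmidt and Toda (2023) prove general discrete-time sign rules of this type.
- Our curvature argument follows Frei, Malamud and Schweizer (2011), who prove concavity of a quadratic BSDE in a matrix risk-tolerance parameter. We add consumption, whose curvature must match that of the quadratic term.
- Gollier (2011) shows in a static model that more ambiguity aversion can raise the demand for an ambiguous asset.
- Beiglböck, Muhle-Karbe and Temme (2012) use rare branches of a market to break a comparison between two investors. We also use rare branches.

Our main contribution is the converse theorems. They are in the spirit of the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974), and we know of no earlier such characterisation for robust portfolio choice.

Section 2 states the problem. Section 3 proves the restrictions and constructs the markets. Section 4 determines the possible rankings of finitely many investors, and Section 5 concludes.

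## 2 Statement of the Problem

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with its augmented natural filtration. A *market* is a pair $(r,\theta)$ of bounded predictable processes, the interest rate and the market price of risk. Wealth follows
$$dX=X\,[r+p^\top\theta-c]\,dt+X\,p^\top dW .$$

The risk exposure $p$ takes values in a fixed nonempty closed convex set $\Gamma\subset\mathbb R^n$. This covers complete markets, incomplete markets with constant volatility, and the no-short-selling set $\mathbb R^n_+$ of Garces and Shen. The consumption rate $c$ takes values in $\mathscr C=[\underline c,\overline c]$, where $0\le\underline c<\infty$ and $0<\overline c\le\infty$.

A predictable process $\zeta$ is called BMO if $\int\zeta^\top dW$ is a BMO martingale. Its stochastic exponential is then a uniformly integrable martingale, and the associated change of measure preserves the BMO class (Kazamaki, 1994).

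Fix $\gamma\in(0,1)\cup(1,\infty)$, $\beta>0$ and $\rho\in\mathbb R$. An investor is identified with $\eta\in\mathbb R^n_+$, and we put $H=\mathrm{diag}(\eta)$.

**Definition 2.1.** A predictable strategy $(p,c)$ with values in $\Gamma\times\mathscr C$ is admissible if $p$ is BMO and $c$ is bounded and bounded away from zero. An admissible distortion is $H\psi$ with $\psi$ BMO.

Let $\mathbb Q$ be the measure under which $W^{\mathbb Q}=W-\int H\psi\,dt$ is a Brownian motion. Maenhout's penalty is linear in the continuation value, so it can be written as a discount factor:
$$D_{t,s}=\exp\Big\{-\int_t^s\Big(\rho+\frac{\gamma-1}{2}\psi^\top H\psi\Big)\Big\},$$
$$J=\frac1{1-\gamma}\,\mathbb E^{\mathbb Q}_{t,x}\Big[\int_t^TD_{t,s}(c_sX_s)^{1-\gamma}ds+\beta D_{t,T}X_T^{1-\gamma}\Big].$$
The value function is $V(t,x;\eta)=\operatorname{ess\,sup}_{(p,c)}\operatorname{ess\,inf}_\psi J$.

We write
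$$q_i=\gamma+\eta_i-1>-1,\qquad \kappa_i=1/q_i\quad(q_i\neq0).$$
Vectors are ordered coordinatewise, and $e_1,\dots,e_n$ is the standard basis.

**Definition 2.2.** A set $E\subset\mathbb R^n_+$ of investors is in

- *Case I* if $\gamma>1$;
- *Case II* if $q_i<0$ for all $i$ and all $\eta\in E$;
- *Case III* if $\gamma<1$ and, for some fixed $i_0$, $q_{i_0}>0$ for all $\eta\in E$.

In Cases I and II, a function is nonincreasing in $\eta$ exactly when it is nondecreasing in $\kappa$.

## 3 Main Results

### 3.1 Robust Optimal Strategies

Define
$$g(x)=\max_{c\in\mathscr C,\ c>0}\Big\{\frac{c^{1-\gamma}e^{(\gamma-1)x}-\rho}{1-\gamma}-c\Big\},\tag{3.1}$$
$$h(\theta,z;\eta)=\max_{p\in\Gamma}\Big\{p^\top\theta-\frac12|p|^2-\frac12\sum_iq_i(p_i+z_i)^2\Big\}.\tag{3.2}$$

The maximiser in (3.1) is $\hat c(x)=(e^{(\gamma-1)x/\gamma}\vee\underline c)\wedge\overline c$. The function $g$ is nonincreasing and locally Lipschitz.

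The maximand in (3.2) is strongly concave because $1+q_i>0$. Its maximiser $\hat p(\theta,z;\eta)$ is therefore Lipschitz in $(\theta,z)$. For bounded $\theta$ this gives
$$|h(\theta,0)|\le C,\qquad |h(\theta,z)-h(\theta,z')|\le C(1+|z|+|z'|)\,|z-z'| .\tag{3.3}$$

Consider the BSDE
$$du=-\big[r+g(u)+h(\theta,z;\eta)\big]dt+z^\top dW,\qquad u(T)=\frac{\log\beta}{1-\gamma}.\tag{3.4}$$

We use two results of Kobylanski (2000) for continuous drivers bounded by $C(1+|z|^2)$. First, a bounded terminal value admits a bounded solution. Second, suppose such drivers converge locally uniformly with a common $C$, the terminal value is fixed, and the solutions are monotone and uniformly bounded. Then the solutions converge to a solution for the limiting driver. For a bounded solution, $z$ is BMO, by Itô's formula applied to $e^{\lambda u}$ with $\lambda$ large.

**Lemma 3.1.** *Equation (3.4) has a unique solution with $u$ bounded and $z$ BMO. Let $y$ be bounded on $[t_0,t_1]$, with $dy=-m\,dt+\zeta^\top dW$ and $\zeta$ BMO. If, for constants $C,\varepsilon\ge0$,*
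$$m\ge r+g(y)+h(\theta,\zeta;\eta)-C,\qquad y(t_1)\ge u(t_1)-\varepsilon,$$
*then $u\le y+\varepsilon+C(t_1-t_0)$ on $[t_0,t_1]$. The symmetric lower bound also holds.*

*Proof.* Linearise the equation for $u-y$. The coefficient of $u-y$ is bounded and nonpositive, and that of $z-\zeta$ is BMO by (3.3). A change of measure gives the comparison, and hence uniqueness.

For existence, truncate $g$ outside a large interval and apply Kobylanski's theorem. Compare the solution with $\pm(|u(T)|+C'(T-t))$, where $C'$ bounds $|r|+|g(0)|+|h(\theta,0)|$. This shows that the truncation is inactive. ∎

**Proposition 3.1.** *The value function is*
$$V(t,x;\eta)=\frac{(x\,e^{u(t;\eta)})^{1-\gamma}}{1-\gamma}.$$
*It is attained by $p^*=\hat p(\theta,z;\eta)$, $c^*=\hat c(u)$ and $\psi^*=-(p^*+z)$.*

*Proof.* Take admissible $(p,c,\psi)$. Let $d_1,d_2\ge0$ be the amounts by which $c$ and $p$ fall short of the maxima $g(u)$ and $h(\theta,z;\eta)$. Put
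$$G=\tfrac12(\psi+p+z)^\top H(\psi+p+z)-d_1-d_2,\qquad \ell=c^{1-\gamma}e^{(\gamma-1)u}.$$
Itô's formula gives
$$D_{t,s}\big(X_se^{u(s)}\big)^{1-\gamma}=\big(xe^{u(t)}\big)^{1-\gamma}M_s\exp\int_t^s\big((1-\gamma)G-\ell\big),$$
where $M$ is the stochastic exponential of $(1-\gamma)\int_t^\cdot(p+z)^\top dW^{\mathbb Q}$.

The process $M$ is a $\mathbb Q$-martingale. Under the measure it defines,
$$J=\frac{(xe^{u(t)})^{1-\gamma}}{1-\gamma}\ \mathbb E'_t\int_{[t,T]}e^{(1-\gamma)\int_t^sG}\,\mu(ds).$$
Here $\mu$ is the random probability measure with density $\ell_se^{-\int_t^s\ell}$ and the remaining mass at $T$.

Thus $J$ is at least the claimed value if $G\ge0$, and at most that value if $G\le0$. For $(p^*,c^*)$ we have $G\ge0$ for every $\psi$. For any $(p,c)$, the choice $\psi=-(p+z)$ gives $G\le0$. ∎

**Remark 3.1.** With $Y=e^{(1-\gamma)u/\gamma}$, (3.4) is the BSDE in Proposition 3.1 of Garces and Shen, with one difference. Our consumption term is $\gamma^{-1}[(c^*Y)^{1-\gamma}-(1-\gamma)c^*Y]$, where they print $c^*Y$. The two agree whenever the consumption constraint is slack. We also use BMO admissibility in place of their moment conditions, and we do not rely on their verification theorem.

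### 3.2 Comparative Statics in Every Market

**Theorem 3.1.** *In every market and at every time $t$, the following hold. Each inequality holds almost surely for fixed parameters.*

1. *$u(t;\eta)$ and $V(t,x;\eta)$ are nonincreasing in $\eta$. Optimal consumption is nonincreasing in $\eta$ if $\gamma>1$, and nondecreasing if $\gamma<1$.*
2. *If $\gamma>1$, then $u(t;\cdot)$ is jointly concave in $\kappa$. On the set where all $q_i<0$, it is jointly convex in $\kappa$.*
3. *In both situations of part 2, $\log c^*(t)$ is concave in $\kappa$ if $\mathscr C=[0,\infty)$.*

*Proof.* The function $h$ is nonincreasing in $\eta$, so part 1 follows from Lemma 3.1 and Proposition 3.1.

Let $\gamma>1$. The maximand in (3.1) is jointly concave in $(x,\log c)$, and $\log c$ ranges over an interval. Hence $g$ is concave. Since $-(p_i+z_i)^2/\kappa_i$ is jointly concave for $\kappa_i>0$, the function $h$ is jointly concave in $(z,\kappa)$. A convex combination of the solutions for $\kappa'$ and $\kappa''$ is therefore a subsolution for the same combination of parameters. Lemma 3.1 gives concavity.

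If all $q_i<0$, then $\gamma<1$. Now $g$ is a supremum of convex functions of $x$, and $h$ is a supremum of convex functions of $(z,\kappa)$. The convex combination is a supersolution, which gives convexity.

Part 3 follows from $\log c^*=\frac{\gamma-1}{\gamma}u$. ∎

### 3.3 Attainable Value Profiles

Fix an arbitrary market $(r^0,\theta)$. A *modification on* $(t_0,t_1]$ is a market $(r,\theta)$ with $r=r^0$ outside that interval. In this subsection $E$ is a finite set of investors.

**Definition 3.1.** A vector $v\in\mathbb R^E$ is *attainable* if, for all $0\le t_0<t_1\le T$ and $\varepsilon>0$, some modification on $(t_0,t_1]$ satisfies $|u(t_0;\eta)-v(\eta)|\le\varepsilon$ almost surely for all $\eta\in E$. The set of attainable vectors is denoted by $\mathcal U$.

Modifications can be pasted along a finite $\mathcal F_{t_0}$-measurable partition. By uniqueness in Lemma 3.1, the values $u(t_0)$ are pasted in the same way.

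Over short intervals, only the leading terms of $g$ and $h$ matter. Put
$$(\nu,A)=\Big(\frac{1-\gamma}{\gamma},\,1\Big)\ \text{ if }\overline c=\infty,\qquad (\nu,A)=\big(1-\gamma,\ \overline c^{\,1-\gamma}\big)\ \text{ otherwise}.$$
Substituting $\hat c$ into (3.1) shows that
$$g(x)-\frac A\nu e^{-\nu x}\ \text{ is bounded on }\mathbb R.\tag{3.5}$$
In particular, $g$ is bounded on the half-line $\{\nu x\ge0\}$.

Let $\Gamma_\infty$ be the recession cone of $\Gamma$, and set
$$a(z;\eta)=\min_{p\in\Gamma_\infty}\Big\{|p|^2+\sum_iq_i(p_i+z_i)^2\Big\}.$$
This function is positively homogeneous of degree two in $z$ and nondecreasing in $\eta$. Moreover, $-a/2$ is a special case of $h$, so it satisfies (3.3).

**Lemma 3.2.**

1. *For bounded $\theta$ and every $\varepsilon>0$, $|h(\theta,z;\eta)+a(z;\eta)/2|\le\varepsilon|z|^2+C_\varepsilon$.*
2. *If $q_i\neq0$, then $a(\pm e_i;\eta)$ is nonzero and has the sign of $q_i$.*
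3. *For each $\eta^\circ$ and $i$ there is $z^i$ such that $f_i(\eta):=a(z^i;\eta^\circ)-a(z^i;\eta)$ satisfies $f_i(\eta)\ge\eta_i^\circ-\eta_i$ for all $\eta$, and $f_i(\eta)\le0$ for $\eta\ge\eta^\circ$.*

*Proof.* (1) Write $z=\lambda e$ with $|e|=1$. Let $\lambda\to\infty$ along a sequence on which $e$ converges. Then $h/\lambda^2$ is a maximum over $\Gamma/\lambda$. The maximisers are bounded and their limit points lie in $\Gamma_\infty$. Conversely, for a fixed $\bar p\in\Gamma$, each $p\in\Gamma_\infty$ is the limit of $p+\bar p/\lambda\in\Gamma/\lambda$. Hence $h/\lambda^2+a(e)/2\to0$, which proves the claim.

(2) If $q_i>0$, drop the nonnegative terms $(1+q_j)p_j^2$, $j\ne i$, to get $a(\pm e_i)\ge q_i/(1+q_i)$. If $q_i<0$, the choice $p=0$ gives $a(\pm e_i)\le q_i$.

(3) Let $p^\circ=\mathrm{Proj}_{\Gamma_\infty}(-q_i^\circ e_i)$ and $z^i=e_i-p^\circ$. The variational inequality for this projection is exactly the optimality condition for $p^\circ$ in $a(z^i;\eta^\circ)$. Thus $a(z^i;\eta^\circ)=|p^\circ|^2+q_i^\circ$. Using the same $p^\circ$ for $\eta$ gives $a(z^i;\eta)\le|p^\circ|^2+q_i$. The last assertion follows from monotonicity of $a$. ∎

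For a bounded Borel map $\xi:\mathbb R^n\to\mathbb R^E$, let $\mathcal E[\xi](\eta)$ be the initial value of
$$dy=\tfrac12a(z;\eta)\,dt+z^\top dW\quad\text{on }[0,1],\qquad y(1)=\xi(W(1))(\eta).\tag{3.6}$$
The operator $\mathcal E$ is monotone, and $\mathcal E[v+\xi]=v+\mathcal E[\xi]$ for $v\in\mathbb R^E$.

A *gamble in direction* $e$, where $|e|=1$, is a map $\xi$ equal to $w$ on a half-space $\{e^\top x>b\}$ of Gaussian probability $\pi$, and to $v$ elsewhere. For a gamble,
$$\mathcal E[\xi]=-\frac1a\log\big((1-\pi)e^{-av}+\pi e^{-aw}\big).\tag{3.7}$$
Here $a=a(e;\eta)$ if $w(\eta)\ge v(\eta)$, and $a=a(-e;\eta)$ otherwise. When $a=0$, the right side means the average.

To see this, note that $-a^{-1}\log\mathbb E_t[e^{-a\xi}]$ is a monotone function of $e^\top W(t)$. Its martingale integrand is thus a nonnegative multiple of $e$, or of $-e$, and so it solves (3.6).

**Lemma 3.3.** *The set $\mathcal U$ is closed and contains the constants. If $v\in\mathcal U$, then $\mathcal U$ also contains*

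1. *$v+k$, for $k\in\mathbb R$;*
2. *$\nu^{-1}\log(e^{\nu v}+\alpha)$, for $\alpha>0$;*
3. *$\mathcal E[\xi]$, whenever $\xi$ takes finitely many values, all in $\mathcal U$;*
4. *$v-\lambda\,a(z;\cdot)$, for $\lambda\ge0$ and $z\in\mathbb R^n$.*

*Proof.* Closedness is immediate. Consider an interval of length $\delta$ with constant terminal value $x$. Lemma 3.1, with deterministic $y$ and $\zeta=0$, gives the value at the left end for two choices of $r$.

- *Shift.* For $r=k/\delta$, the value is $x+k+O(\delta)$, locally uniformly in $(x,k)$.
- *Wait.* For $r=0$, the value is $\nu^{-1}\log(e^{\nu x}+A\delta)+O(\delta)$, uniformly in $x\in\mathbb R$, by (3.5).

The error bounds are deterministic and do not depend on the position of the interval. By Lemma 3.1, both moves are monotone in the terminal value and do not amplify terminal errors. We list successive moves backwards in time.

For part 1, attain $v$ at $t_0+\delta$ and shift.

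For part 2, fix a small $\delta$ and choose $k$ with $A\delta e^{\nu k}=\alpha$. Attain $v-k$, wait for time $\delta$, and shift by $k$ on a much shorter interval.

To attain a constant, start from the bounded solution of the original market and fix a small $\delta$. Shift so far that $e^{\nu u}$ is negligible compared with $A\delta$. Waiting for time $\delta$ then gives $\nu^{-1}\log(A\delta)+O(\delta)$. A last shift moves this to the desired constant.

For part 3, let $\widetilde W(t)=\delta^{-1/2}(W(t_0+\delta t)-W(t_0))$. By pasting, make $u(t_0+\delta)$ uniformly $\varepsilon'$-close to $\xi(\widetilde W(1))$. Put $r=0$ on $(t_0,t_0+\delta]$.

Let $y^{\pm\varepsilon}$ solve (3.6), driven by $\widetilde W$, with the driver $-a/2$ replaced by $-a/2\pm\varepsilon|z|^2$. These processes are bounded by $\sup|\xi|$, and their initial values are deterministic and independent of $\delta$. The drivers are homogeneous of degree two, so they are unchanged on returning to the original time scale. Lemmas 3.1 and 3.2(1) give
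$$y^{-\varepsilon}(0)-\varepsilon'-C'_\varepsilon\delta\ \le\ u(t_0)\ \le\ y^{\varepsilon}(0)+\varepsilon'+C'_\varepsilon\delta .$$
By monotone stability, $y^{\pm\varepsilon}(0)\to\mathcal E[\xi]$ as $\varepsilon\downarrow0$. Choose $\varepsilon$ first, and then $\delta$ and $\varepsilon'$.

For part 4, we may assume $|z|=1$. By (3.7), a fair gamble between $v-b$ and $v+b$ in direction $z$ gives $v-\frac12a(z;\cdot)b^2+O(b^4)$. Repeat it $j$ times with $b^2=2\lambda/j$, and let $j\to\infty$. ∎

### 3.4 Sharpness for Value and Consumption

In the next two theorems, the market $(r^0,\theta)$, the times $0\le t_0<t_1\le T$ and the accuracy $\varepsilon>0$ are arbitrary. The set $E$ is finite or a compact box.

It suffices to prove each theorem for finite $E$. Indeed, for a box take a fine grid. Every $\eta$ lies between two nearby grid points $\eta^-\le\eta\le\eta^+$, and Theorem 3.1 gives $u(\eta^+)\le u(\eta)\le u(\eta^-)$. Uniform continuity of the target then extends the approximation to the box.

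**Theorem 3.2.** *Let $E$ be in Case III, and let $F:E\to\mathbb R$ be continuous and nonincreasing. Then some modification on $(t_0,t_1]$ satisfies*
$$|u(t_0;\eta)-F(\eta)|\le\varepsilon\quad\text{a.s., for every }\eta\in E.$$
*In particular, if $\mathscr C=[0,\infty)$, every positive continuous nondecreasing function on $E$ is a uniform limit of optimal consumption rates $c^*(0;\cdot)$.*

*Proof.* Here $\nu>0$. Let $\mathcal Z=\{e^{\nu v}:v\in\mathcal U\}$, and let $\overline{\mathcal Z}$ be its closure in $[0,\infty)^E$. By Lemma 3.3, both sets are stable under adding positive constants and multiplying by positive constants.

Fix $\eta^\circ\in E$ and put $S=\{\eta\in E:\eta\ge\eta^\circ\}$.

*Step 1: separating $S$ from its complement.* Take $f_1,\dots,f_n$ from Lemma 3.2(3). For $\lambda>0$, define
$$Z_0=1,\qquad Z_i=1+Z_{i-1}\exp(\lambda^{n+1-i}f_i),\quad i=1,\dots,n.$$
Parts 1, 2 and 4 of Lemma 3.3 give $Z_n\in\mathcal Z$.

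On $S$ all $f_i\le0$, so $Z_n\le n+1$. If $\eta\notin S$, then $f_i(\eta)>0$ for some $i$, and
$$Z_n(\eta)\ge\exp\Big(\sum_{j\ge i}\lambda^{n+1-j}f_j(\eta)\Big)\longrightarrow\infty\qquad(\lambda\to\infty).$$
After a shift, we obtain for every $K$ a vector $w_K\in\mathcal U$ with $w_K\le-K$ on $S$ and $w_K\ge0$ off $S$.

*Step 2: a rare event that matters only on $S$.* Let $v\in\mathcal U$. Form a gamble in direction $e_{i_0}$ that gives $w_K$ with probability $\pi$ and $v$ otherwise. Its value $v'$ lies in $\mathcal U$.

By Lemma 3.2(2), the coefficients $a$ in (3.7) lie in a fixed compact subset of $(0,\infty)$. Off $S$,
$$(1-\pi)e^{-av}\le e^{-av'}\le(1-\pi)e^{-av}+\pi ,$$
so $v'\to v$ as $\pi\to0$, uniformly in $K$. On $S$, we have $v'\le-K+a^{-1}\log(1/\pi)$.

Let $K\to\infty$ and then $\pi\to0$. This shows that $e^{\nu v}\mathbf 1_{E\setminus S}\in\overline{\mathcal Z}$. By continuity, $\overline{\mathcal Z}$ is stable under multiplication by $\mathbf 1_{E\setminus S}$.

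*Step 3: building the target.* Any downward closed set $D\subset E$ is the intersection of the sets $E\setminus\{\eta\ge\eta^\circ\}$ over $\eta^\circ\notin D$. Hence $\overline{\mathcal Z}$ is stable under multiplication by $\mathbf 1_D$.

Let $b_1<\dots<b_k$ be the values of $e^{\nu F}$. The sets $D_j=\{e^{\nu F}\ge b_j\}$ are downward closed, and
$$e^{\nu F}=b_1+\mathbf 1_{D_2}\Big((b_2-b_1)+\mathbf 1_{D_3}\big((b_3-b_2)+\cdots\big)\Big)\in\overline{\mathcal Z}.$$
This vector is strictly positive and $\mathcal U$ is closed, so $F\in\mathcal U$. The last assertion follows from $\log c^*=\frac{\gamma-1}{\gamma}u$. ∎

In Case III, waiting acts as a soft maximum and gambling in direction $e_{i_0}$ as a soft minimum. The proof uses both. In Case I both moves are soft minima, and in Case II both are soft maxima, which is why curvature survives there.

For those two cases we need a way to add a multiple of a single $\kappa_i$. The next lemma, a Laplace-type estimate, provides it. Put
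$$L(\phi;\eta)=\frac12\sum_i\kappa_i\phi_i^2+\frac12\big|\mathrm{Proj}_{\Gamma_\infty}\phi\big|^2 .$$

**Lemma 3.4.** *Let $E$ be finite, and let*
$$\xi_N(x)=\pm N^2\,\mathbf 1\{|x-\sqrt N e_i|>N^{1/4}\},$$
*with sign $+$ in Case I and $-$ in Case II. Then $\mathcal E[\xi_N]=N L(e_i;\cdot)+o(N)$ as $N\to\infty$.*

*Proof.* Fix $\eta$ and consider Case I. Write $-q_jx^2/2=\min_{\phi_j}\{\phi_jx+\kappa_j\phi_j^2/2\}$. Exchanging the maximum over $p$ with the minimum over $\phi$ in this strongly concave-convex problem gives
$$-\tfrac12a(z)=\min_\phi\{\phi^\top z+L(\phi)\}.\tag{3.8}$$
The function $L$ is $C^1$, strictly convex and positively homogeneous of degree two.

For the upper bound, take $\phi=\sqrt Ne_i$ in (3.8) and compare with the resulting linear BSDE:
$$\mathcal E[\xi_N]\le NL(e_i)+N^2\,\mathbb P\big(|W(1)|>N^{1/4}\big)=NL(e_i)+o(1).$$

For the lower bound, put $z^*=-\nabla L(e_i)$ and $e=z^*/|z^*|$. Euler's identity gives $e_i^\top z^*=-2L(e_i)<0$, and then (3.8) gives $a(z^*)=2L(e_i)$.

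The map $\xi_N$ dominates the gamble that pays $N^2$ on $\{e^\top x>\sqrt N e^\top e_i+N^{1/4}\}$ and $0$ elsewhere. By (3.7) and the Gaussian tail estimate, this gamble has value
$$\frac{N(e^\top e_i)^2}{2a(e)}+o(N)=NL(e_i)+o(N).$$

In Case II, (3.8) holds with a maximum in place of the minimum. Since $\kappa_j<-1$, the function
$$-L(\phi)=\tfrac12\sum_j(|\kappa_j|-1)\phi_j^2+\tfrac12\mathrm{dist}(\phi,\Gamma_\infty)^2$$
is strictly convex. The operator $\xi\mapsto-\mathcal E[-\xi]$ has driver $\min_\phi\{\phi^\top z-L(\phi)\}$. The preceding argument therefore applies with $-L$ in place of $L$. ∎

**Theorem 3.3.** *Let $E$ be in Case I (resp. II). Let $F$ be a continuous, nondecreasing, concave (resp. convex) function on a box containing $\kappa(E)$. For every sufficiently large $N$, some modification on $(t_0,t_1]$ satisfies*
$$\big|N^{-1}u(t_0;\eta)-F(\kappa(\eta))\big|\le\varepsilon\quad\text{a.s., for every }\eta\in E.$$

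*Proof.* Consider Case I with $E$ finite, and let
$$\mathcal U^\infty=\{v\in\mathbb R^E:\ \mathrm{dist}(Nv,\mathcal U)=o(N)\text{ as }N\to\infty\}.$$
This set contains the constants and is stable under adding constants.

We have $2L(e_i;\eta)=\kappa_i+|\mathrm{Proj}_{\Gamma_\infty}e_i|^2$, and the last term does not depend on $\eta$. By Lemmas 3.3(3) and 3.4, $\mathcal U^\infty$ is thus stable under adding $\lambda\kappa_i$ for $\lambda\ge0$. Hence it contains all nondecreasing affine functions of $\kappa$.

By (3.7) and Lemma 3.2(2), a fair gamble between $v$ and $w$ in direction $e_1$ has value $\min(v,w)+O(1)$, uniformly in $v$ and $w$. So $\mathcal U^\infty$ is stable under minima.

It remains to write $F$ on $\kappa(E)=\{\kappa^1,\dots,\kappa^k\}$ as a minimum of such affine functions. For each $j$, concavity and monotonicity give
$$F(\kappa^j)=\max\Big\{\sum_l\lambda_lF(\kappa^l):\ \lambda\ge0,\ \sum_l\lambda_l=1,\ \sum_l\lambda_l\kappa^l\le\kappa^j\Big\}.$$
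Linear programming duality yields a nondecreasing affine function that dominates $F$ on $\kappa(E)$ and equals it at $\kappa^j$. The minimum of these $k$ functions is $F$ on $\kappa(E)$.

In Case II the fair gamble has value $\max(v,w)+O(1)$. The same argument applies with maxima of affine minorants. ∎

### 3.5 Investment Strategies

**Theorem 3.4.** *Let $E$ be finite, with $\gamma+\eta_i\ne1$ for all $i$ and all $\eta\in E$. Fix any market, times $0<t_0<t_1\le T$, and $\varepsilon>0$. For each $\eta\in E$, let $P^\eta$ be a bounded predictable $\Gamma$-valued process. Then some modification on $(t_0,t_1]$ satisfies*
$$\mathbb E\int_0^{t_0}|p^*(t;\eta)-P^\eta(t)|^2\,dt<\varepsilon\qquad\text{for every }\eta\in E.$$

*Proof.* *Step 1: $\mathcal U$ contains arbitrarily large cubes.* Let
$$\mathcal A=\{\chi\in\mathbb R^E:\ \mathcal U+\chi\subset\mathcal U\}.$$
This is a closed additive semigroup, and $\mathcal A\subset\mathcal U$ because $0\in\mathcal U$. It contains the constants and all nonnegative multiples of the functions $f_i$ in Lemma 3.2(3).

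As $\eta^\circ$ and $i$ vary, those functions separate the points of $E$. A generic positive combination $\chi_0\in\mathcal A$ is therefore injective on $E$.

Write $a=a(e_1;\cdot)$, which vanishes nowhere on $E$. For large $M$, the vector $\chi=M+\chi_0\in\mathcal A$ is positive and $a\chi$ is injective. Gambling between $v$ and $v+j\chi$, for an integer $j\ge1$, shows that
$$-a^{-1}\log\big(1-\pi+\pi e^{-ja\chi}\big)\in\mathcal A .$$
Add $\lfloor\lambda/\pi\rfloor$ copies and let $\pi\to0$. This gives $\lambda\,(1-e^{-ja\chi})/a\in\mathcal A$ for all $\lambda\ge0$.

The vectors $(1-e^{-ja\chi})/a$, $j=1,\dots,|E|$, are linearly independent. Indeed, a linear relation gives a polynomial $\sum_j\alpha_j(1-x^j)$ of degree at most $|E|$. It vanishes at $1$ and at the $|E|$ distinct points $e^{-a\chi}\ne1$, so it is zero.

Hence $\mathcal A$ contains a convex cone with nonempty interior, and so contains arbitrarily large cubes. By adding constants, we may place these cubes in $\{v:\nu v\ge0\}$.

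*Step 2: prescribing the hedging demand.* Define the bounded process $z^\eta$ by
$$z_i^\eta=\frac{\theta_i-(1+q_i)P^\eta_i}{q_i}.$$
Then $P^\eta$ is the unconstrained maximiser in (3.2). It lies in $\Gamma$, so $\hat p(\theta,z^\eta;\eta)=P^\eta$.

Let $\tau$ be the first time that $\max_\eta|\int_0^\cdot(z^\eta)^\top dW|$ reaches $R$, capped at $t_0$. Put $\zeta^\eta=z^\eta\mathbf 1_{[0,\tau]}$. Since $\mathbb P(\tau<t_0)\to0$ as $R\to\infty$, we can fix $R$ so that
$$\mathbb E\int_0^{t_0}|\hat p(\theta,\zeta^\eta;\eta)-P^\eta|^2dt<\varepsilon/4\qquad(\eta\in E).$$

Now solve forwards on $[0,t_0]$:
$$dy^\eta=-\big[r^0+g(y^\eta)+h(\theta,\zeta^\eta;\eta)\big]dt+(\zeta^\eta)^\top dW,\qquad y^\eta(0)=v(\eta).$$
By (3.5), as long as $\nu y^\eta\ge0$ we have $|y^\eta-v(\eta)|\le R'$, with $R'$ independent of $v$.

Choose $v$ as the centre of a cube of radius $R'+1$ from Step 1. Then $y$ exists on $[0,t_0]$ and stays in that cube. In particular, $y(t_0)\in\mathcal U$ almost surely.

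*Step 3: realising the terminal value.* Approximate $y(t_0)$ by a finitely valued random vector in the cube, and paste the corresponding modifications. For any $\varepsilon'\in(0,1)$, this gives a modification with $|u(t_0)-y(t_0)|\le\varepsilon'$. Lemma 3.1 extends this bound to $[0,t_0]$.

Apply Itô's formula to $(u-y)^2$. By (3.3) and the boundedness of $\zeta$,
$$\mathbb E\int_0^{t_0}|z-\zeta|^2dt\le\varepsilon'^2+C\varepsilon'\Big(1+\mathbb E\int_0^{t_0}|z-\zeta|^2dt\Big),$$
where $C$ does not depend on $\varepsilon'$. So the left side tends to zero with $\varepsilon'$. Since $\hat p$ is Lipschitz in $z$, the theorem follows. ∎

**Remark 3.2.** The market is unchanged on $[0,t_0]$, and may have constant coefficients there. Even so, the positions of finitely many investors can be ordered in any feasible way, up to an arbitrarily small mean-square error. The hypothesis on $E$ cannot simply be dropped: if all $q_i=0$, then $p^*=\mathrm{Proj}_\Gamma\theta$ in every market.

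## 4 Special Case: Ranking Finitely Many Investors

The approximations above give exact answers to ordinal questions. Let $\eta^1,\dots,\eta^k$ be distinct investors with the same initial wealth, and write $\kappa^j=\kappa(\eta^j)$.

**Corollary 4.1.** *In Cases I–III, the ranking $V(0,x;\eta^1)>\dots>V(0,x;\eta^k)$ occurs in some market if and only if the corresponding condition holds.*

- *Case I: no $\kappa^j$ is $\ge$ a convex combination of $\kappa^1,\dots,\kappa^{j-1}$.*
- *Case II: no $\kappa^j$ is $\le$ a convex combination of $\kappa^{j+1},\dots,\kappa^k$.*
- *Case III: there are no $j<l$ with $\eta^j\ge\eta^l$.*

*Proof.* The value is strictly increasing in $u$, so necessity follows from Theorem 3.1. For sufficiency in Case III, apply Theorem 3.2 to $F(\eta^j)=-j$.

In Case I we use the standard construction of a concave utility on a finite set; compare Richter and Wong (2004). For $j\ge2$, separate $\kappa^j$ from $\mathrm{conv}\{\kappa^1,\dots,\kappa^{j-1}\}+\mathbb R^n_+$. This gives a nondecreasing affine function $\Lambda_j$ that is negative at $\kappa^j$ and positive at the earlier points.

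Put $F_1=0$ and $F_j=\min(F_{j-1},M_j\Lambda_j)$, with $M_j$ so large that $F_j(\kappa^j)<F_{j-1}(\kappa^{j-1})$. The values at earlier points are unchanged. So $F_k$ is concave, nondecreasing and has the required ranking, and Theorem 3.3 applies. Case II is symmetric. ∎

As an illustration, take $n=2$ and the three pairwise incomparable investors $(1,7)$, $(7,1)$ and $(2,2)$. Monotonicity says nothing about them. We use the two risk aversions of Garces and Shen.

For $\gamma=0.9$ we are in Case III, and all six rankings occur.

For $\gamma=4$, the vectors $\kappa$ are $(\frac14,\frac1{10})$, $(\frac1{10},\frac14)$ and $(\frac15,\frac15)$. The third dominates the midpoint of the first two. Exactly four strict rankings occur, namely those in which $(2,2)$ is not last. If consumption is unconstrained, then in every market and under every investment constraint,
$$c^*(t;2,2)\ \ge\ \sqrt{c^*(t;1,7)\,c^*(t;7,1)} .$$

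## 5 Conclusions

With bounded random coefficients, the monotone dependence of value and consumption on ambiguity aversion persists. In Cases I and II it comes with a curvature property, and together these account for all scale-invariant restrictions that pass to uniform limits. In Case III nothing beyond monotonicity survives uniform approximation. For investment, finitely many investors with all $\gamma+\eta_i\neq1$ can approximately follow any bounded feasible strategies before a given date.

Three questions remain open here.

1. In Cases I and II, we identify the attainable profiles only up to rescaling.
2. For $\gamma<1$, the converse theorems for value and consumption omit sets of investors that are in neither Case II nor Case III.
3. Our interest rates may take both signs, with bounds that depend on the target and the accuracy. A prescribed bound on the coefficients may impose further quantitative restrictions.
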